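# Which Real Polar Curves Reach the Infimum of a Polynomial?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f\in\mathbb R[x_1,\dots,x_n]$ be bounded below. Guo, Safey El Din and Zhi proposed to compute its infimum from sums of squares modulo $n-1$ partial derivatives, after a generic linear change of coordinates. The real variety involved depends only on a direction $\ell\in\mathbb P^{n-1}$. We call $\ell$ *sound* if $f$ has the same infimum on this variety as on $\mathbb R^n$, and we ask which sets occur as the set of sound directions. For $n\le2$ every direction is sound. For $n\ge3$ we give a polynomial of degree 18 with no sound direction: in every linear coordinate system, the relaxations eventually certify a false lower bound. We then show that for $n\ge 3$ every semialgebraic subset of a finite union of hyperplanes is the set of sound directions of some polynomial. For $n=3$ we prove the converse among sets with empty interior: such a semialgebraic set occurs if and only if finitely many lines cover it.

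**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization; I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms

**General Terms:** Theory

**Keywords:** Global optimization, polar curves, unattained infimum, sums of squares, Gauss map

## 1. INTRODUCTION

Let $f$ be a real polynomial in $n$ variables that is bounded below, and put
$$f^*:=\inf\{f(x)\mid x\in\mathbb R^n\}.$$
When $f^*$ is attained, it can be approximated by sums of squares (SOS) modulo the gradient ideal [11]. This may fail otherwise. The standard example is
$$g(p,q):=(pq-1)^2+q^2. \tag{1}$$
Its infimum is $0$, while its only critical point is the origin, where $g=1$.

Methods for the unattained case replace the critical locus by a larger set and apply the following result. An *asymptotic value* of $f$ on a set $K$ is a finite limit of $f$ along a sequence of $K$ that tends to infinity.

**THEOREM 1.1.** ([15, Theorem 9]) *Let $K=\{g_1\ge0,\dots,g_m\ge0\}\subset\mathbb R^n$, with polynomials $g_i$. If a polynomial is bounded and positive on $K$, and its asymptotic values on $K$ are positive and finite in number, then it belongs to the preordering generated by the $g_i$.*

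Schweighofer [15] used gradient tentacles. Hà and Phạm [6] used the tangency variety, which has $n(n-1)/2$ equations. Guo, Safey El Din and Zhi [5] use only $n-1$ equations. For $\mathbf A\in GL_n(\mathbb R)$, $f^{\mathbf A}(x):=f(\mathbf Ax)$ and $M>f^*$, they consider the supremum $f_k^*$ of all $a$ such that
$$f^{\mathbf A}-a=s_0+s_1(M-f^{\mathbf A})+\sum_{i=1}^{n-1}\phi_i\frac{\partial f^{\mathbf A}}{\partial x_i}. \tag{2}$$
Here $s_0,s_1$ are SOS, and $s_1,\phi_i$ have degree at most $2k$. They state that for generic $\mathbf A$ the infimum is preserved on the variety of these derivatives, and that $f_k^*\to f^*$ [5, Lemma 3.1, Theorem 3.5].

Their argument rests on [14, Theorem 3.6], which Jelonek and Tibăr [8] showed to be incorrect. The counterexample in [8] is $x+x^2y$, viewed as a function on $\mathbb C^3$. The same device refutes the two statements of [5] (Example 4.1). The later methods of [4, 8] use several polar varieties or a different curve.

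This counterexample has a superfluous variable, and a suitable $\mathbf A$ removes the difficulty. So one may still hope that (2) works for well chosen coordinates. To our knowledge, the set of such coordinates has not been studied.

Let $\mathbb P^{n-1}$ be the real projective space of nonzero linear forms $\ell=\sum\ell_jx_j$.

**DEFINITION 1.2.** *The real polar set of $f$ in the direction $\ell$ is*
$$W_\ell:=\{x\in\mathbb R^n\mid df(x)\in\mathbb R\ell\}.$$
*The direction $\ell$ is sound if $\inf_{W_\ell}f=f^*$, where $\inf\emptyset=+\infty$. The set of sound directions is denoted by $S(f)$.*

If $\ell$ is the last row of $\mathbf A^{-1}$, then $\mathbf A$ maps the real zeros of the derivatives in (2) onto $W_\ell$. In this paper we ask **which subsets of $\mathbb P^{n-1}$ have the form $S(f)$**, and prove the following.

- For $n\ge3$ the set $S(f)$ can be empty. For an explicit $f$, the relaxations (2) exceed $f^*$ for large $k$, whatever $\mathbf A$ and $M$ are (Theorem 3.2).
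- For $n\ge3$, every semialgebraic subset of a finite union of hyperplanes has the form $S(f)$ (Theorem 3.6).
- For $n=3$, a semialgebraic set with empty interior has the form $S(f)$ if and only if it lies in a finite union of lines (Corollary 3.9).

The obstruction in the last result is an asymptotic relative of the Hartman–Nirenberg theorem [7] that a complete flat surface in $\mathbb R^3$ is a cylinder. Our level surfaces need not be flat, so that theorem does not apply. Limits of Gauss images of level sets were studied in [2, 3], in connection with the continuity of total curvature.

Section 2 fixes the tools. Section 3 contains the three theorems, Section 4 gives examples, and Section 5 lists what remains open.

## 2. PRELIMINARIES AND NOTATIONS

The set $S(f)$ is semialgebraic by the Tarski–Seidenberg theorem, and $S(f^{\mathbf A})=\{\ell\circ\mathbf A\mid\ell\in S(f)\}$.

**LEMMA 2.1.** *If $f^*$ is attained, or if $n\le2$, then $S(f)=\mathbb P^{n-1}$.*

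*Proof.* A minimizer lies in every $W_\ell$, and $W_\ell=\mathbb R$ when $n=1$. For $n=2$, the polynomial $f$ attains a minimum on each line $\ell=\text{const}$, and does so at a point of $W_\ell$. □

**LEMMA 2.2.** *Let $\ell$ be the last row of $\mathbf A^{-1}$ and let $f_{\ell,M}:=\inf\{f(x)\mid x\in W_\ell,\ f(x)\le M\}$. Then $f_k^*\le f_{\ell,M}$. If $\dim W_\ell\le1$, then $f_k^*$ increases to $f_{\ell,M}$.*

*Proof.* The inequality follows by evaluating (2). A semialgebraic set of dimension at most one has finitely many branches at infinity, so $f$ has finitely many asymptotic values on it. Apply Theorem 1.1 to $f^{\mathbf A}-a$ for $a<f_{\ell,M}$, with generators $M-f^{\mathbf A}$ and $\pm\partial f^{\mathbf A}/\partial x_i$, $i<n$. □

We use the following standard facts from [1].

- The critical values of a smooth semialgebraic map form a set of smaller dimension than the target (Sard).
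- A continuous semialgebraic map is trivial over each piece of a finite semialgebraic partition of the target (Hardt). In particular, the members of a semialgebraic family have a bounded number of connected components.
- A nonempty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$.
- A positive semialgebraic function of $r$ is asymptotic to a constant times $r^\alpha$ as $r\to0^+$, for some $\alpha\in\mathbb Q$.

We also use the Poincaré–Miranda theorem [9]. It says that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $j$, its $j$-th component is negative on the lower $j$-th face and positive on the upper one.

For $n\ge3$ define
$$p:=x_3-x_1^2x_2-\tfrac13x_2^3,\qquad q:=x_2-p^2-px_1,\qquad s:=x_1,\qquad y_j:=x_j-q^j\quad(4\le j\le n). \tag{3}$$
These are global polynomial coordinates, with inverse
$$x_1=s,\qquad x_2=q+p^2+ps,\qquad x_3=p+x_1^2x_2+\tfrac13x_2^3,\qquad x_j=y_j+q^j.$$
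We write $\partial_p,\partial_s,\partial_{y_j}$ for coordinate vector fields of (3), and put $\varrho:=x_1^2+x_2^2$.

**LEMMA 2.3.** *Consider a sequence of points along which $q\to0$ and $pq\to1$, and vectors $T=\partial_s+\dot p\,\partial_p$ at these points with $(1+|s|)\dot p=O(1/|p|)$. If $(\ell_1,\ell_2,\ell_3)\ne0$, then eventually $\ell(T)\ne0$.*

*Proof.* We have $|p|\to\infty$. From $p^2+q=x_2-px_1$ we get $\varrho\ge(p^2+q)^2/(1+p^2)\to\infty$. Since $|2x_1x_2|\le\varrho$,
$$Tx_1=1,\qquad Tx_2=p+(2p+s)\dot p\sim p,\qquad Tx_3=\dot p+2x_1x_2+\varrho\,Tx_2\sim p\varrho .$$
Moreover $Tx_j=0$ for $j\ge4$. Hence the last nonzero coefficient among $\ell_1,\ell_2,\ell_3$ gives the dominant term of $\ell(T)$. □

## 3. MAIN RESULTS

### 3.1 A polynomial with no sound direction

Let $F:=g(p,q)$, with $g$ as in (1) and $p,q$ as in (3). It has degree 18 and infimum $0$. Its critical locus is $\{p=q=0\}$, where $F=1$.

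**LEMMA 3.1.** *For $n=3$ and every $\ell$, the real polar set $W_\ell$ of $F$ has dimension at most one.*

*Proof.* The critical locus is a curve. Since $\partial_sF=0$, every other point of $W_\ell$ satisfies
$$E_1:=\ell(\partial_s)=\ell_1+\ell_2p+\ell_3(2x_1x_2+p\varrho)=0.$$
If $\ell_2=\ell_3=0$, there is no such point.

If $\ell_3=0$ and $\ell_2=1$, then $p=-\ell_1$ and $g_p=(2p+s)g_q$. The second equation is nontrivial in $(q,s)$, because $g_q=2(1+p^2)q-2p$.

Now let $\ell_3=1$, and use the coordinates $(p,x_1,x_2)$. Comparing the coefficients of $dp$ and $dx_2$ in $dF$ and $\ell$ gives
$$E_2:=g_q-(\ell_2+\varrho)\big(g_p-(2p+x_1)g_q\big)=0.$$
The polynomial $E_1$ is irreducible, since it is linear in $p$ with coprime coefficients $\ell_2+\varrho$ and $\ell_1+2x_1x_2$. It vanishes on the curve $x_1=0$, $p=-\ell_1/(\ell_2+x_2^2)$. As $x_2\to\infty$ on this curve, $g_p\sim-2x_2$ and $g_q\sim2x_2$, so $E_2\sim2x_2^3$. Thus $E_1$ does not divide $E_2$, and their common zero set has dimension at most one. □

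**THEOREM 3.2.** *Let $n\ge3$ and view $F$ as a polynomial on $\mathbb R^n$. Then $S(F)=\emptyset$. For every $\mathbf A\in GL_n(\mathbb R)$ and every $M>0$, the relaxations (2) satisfy $F_k^*>F^*=0$ for all large $k$.*

*Proof.* First let $n=3$. Suppose that $F\to0$ along a sequence in $W_\ell$. Then $q\to0$ and $pq\to1$, and eventually $dF\neq0$. Since $\partial_sF=0$, we obtain $\ell(\partial_s)=0$. This contradicts Lemma 2.3 with $\dot p=0$. Hence $\inf_{W_\ell}F>0$, and Lemmas 2.2 and 3.1 give the assertion on $F_k^*$.

For $n>3$, the projection of $\ker\ell$ to $\mathbb R^3$ contains a plane $\ker\ell'$. So the ideal of derivatives of $F$ along $\ker\ell$ contains the corresponding ideal for $\ell'$. Both assertions therefore follow from the case $n=3$. □

### 3.2 Prescribing the sound directions

Let $n\ge3$, and let $S$ be a nonempty semialgebraic subset of a finite union of hyperplanes. Write $S=S_1\cup\dots\cup S_\nu$, where each $S_i$ has the form
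$$\{\ell\mid \ell(\mathbf a_i)=0,\ \chi_0(\ell)=0,\ \chi_1(\ell)>0,\dots,\chi_r(\ell)>0\}. \tag{4}$$
Here $\mathbf a_i\in\mathbb R^n$ is nonzero, and the $\chi_j$ are forms of even degree that depend on $i$. After a linear change of coordinates, the first coordinate of every $\mathbf a_i$ is nonzero. In particular the direction $x_1$ is not in $S$.

We shall attach to each $S_i$ a curve going to infinity, and insert a small local model around it that produces the directions of $S_i$. Lemma 2.3 will exclude all directions elsewhere.

Put $m:=n-1$, $\pi(s):=\prod_{i=1}^\nu(s-i)$ and
$$u:=(1+p^2)(pq-1),\qquad v=(v_1,\dots,v_m):=(u,\pi(s),y_4,\dots,y_n).$$
For $q\ne0$, let $\Gamma_i(q)$ be the point with $p=1/q$, $s=i$ and $y=0$. Then $v=0$ along $\Gamma_i$. The forms $dv_1,\dots,dv_m,dq$ at $\Gamma_i(q)$ are a basis of covectors, with entries in $\mathbb R[q^{\pm1}]$. For $\xi\in\mathbb R^m$ set
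$$\theta_i(\xi):=\Big(dq+\sum_j\xi_j\,dv_j\Big)\Big|_{\Gamma_i(q)}.$$
It satisfies $\theta_i(\xi)(\Gamma_i')=1$, where $\Gamma_i'=d\Gamma_i/dq$.

**Conventions.** A *scale* is an even integer power of $q$. For a fixed nonzero form $\ell$, inequalities are meant for $0<|q|<q_0$. The threshold $q_0$ may depend on $\ell$, but scales never do. A quantity is *moderate* if its absolute value is bounded by a scale depending only on choices already made.

The first coordinate of $\Gamma_i'$ is zero. The others are Laurent polynomials of distinct orders $-3,-7,3,4,\dots$. Thus, for $\ell\notin\mathbb Rx_1$, both $\ell(\Gamma_i')$ and its inverse are moderate. It follows that
$$\ell=\ell(\Gamma_i')\,\theta_i(\eta_i) \tag{5}$$
for a unique vector $\eta_i=\eta_i(\ell,q)$, which is moderate. The form $x_1$ is not a multiple of any $\theta_i(\xi)$.

For an integer $D\ge1$ put $\Phi(\omega):=\omega_1|\omega|^{2D}$ on $\mathbb R^m$. Note that $\partial_1\Phi\ge|\omega|^{2D}$.

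**LEMMA 3.3.** *There are $h_i\in\mathbb R[q^{\pm1}][\omega]$ and scales $\mu,R$ with the following property. For each $D$ and each sufficiently small scale $\delta$, the polynomial $\tilde h_i:=h_i+\delta\Phi$ satisfies, for all $\ell\notin\mathbb Rx_1$:*

(a) *If $\ell\notin S_i$, then $|\nabla\tilde h_i(\omega)-\eta_i|>\mu$ for all $\omega\in\mathbb R^m$.*

(b) *If $\ell\in S_i$, and $E$ is a continuous map on the ball $|\omega|\le R$ with $|E|\le\mu$, then $\nabla\tilde h_i+E$ takes the value $\eta_i$ on this ball.*

*Proof.* Both properties persist when $\mu$ decreases and $R$ increases. So we may treat one index $i$, and we drop it from the notation except in $S_i$.

*Step 1: adapted variables.* Let $\mathbf b=(dv_j(\mathbf a))_j$ and $b_0=dq(\mathbf a)$, evaluated at $\Gamma(q)$. The entry $b_2$ is a nonzero real constant. Introduce variables $(w,z)\in\mathbb R^{m-1}\times\mathbb R$ by
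$$\omega=(w_1,0,w_2,\dots,w_{m-1})+z\mathbf b.$$
This change is invertible over $\mathbb R[q^{\pm1}]$, so it distorts norms only by moderate factors. We may therefore work with gradients in $(w,z)$. We still have $\partial_{w_1}\Phi\ge0$.

We look for $h=h_0-b_0z$. We must then compare $\nabla(h_0+\delta\Phi)$ with $(\eta',\eta'')$, where $\eta'$ is $\eta$ with its second entry deleted and
$$\eta''=\eta\cdot\mathbf b+b_0=\ell(\mathbf a)/\ell(\Gamma').$$
Choose a scale $B\ge4$ such that $|\eta'|\le B/4$, and such that $|\eta''|\ge1/B$ whenever $\ell(\mathbf a)\ne0$.

*Step 2: encoding the inequalities.* This step uses the idea, due to Motzkin [10] (see also [12]), of expressing several inequalities with one extra variable.

Suppose that $\ell(\mathbf a)=0$. Then $\ell/\ell(\Gamma')=\vartheta(\eta')$, where $\vartheta$ is an affine map over $\mathbb R[q^{\pm1}]$ that does not depend on $\ell$. The number $\chi_j(\vartheta(\eta'))$ has the sign of $\chi_j(\ell)$. It is moderate, and so is its inverse when it is nonzero. For a large scale $C$ put
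$$\tau_0:=2-C\chi_0(\vartheta)^2,\qquad \tau_j:=C\chi_j(\vartheta)-2\quad(1\le j\le r).$$
At $\eta'$ all $|\tau_j|$ are at least $2$, and the $\tau_j$ are all positive exactly when $\ell\in S_i$. Multiplying $\tau_j$ by the $j$-th power of a large scale, we also arrange $|\tau_{j+1}|\ge9|\tau_j|$ at $\eta'$. Define
$$Q(\xi,\zeta):=\prod_{\pm}\Big(\zeta\pm\sqrt{\tau_0(\xi)}\pm\dots\pm\sqrt{\tau_r(\xi)}\Big),\qquad \xi\in\mathbb R^{m-1},$$
where the product runs over all choices of signs. This is a polynomial over $\mathbb R[q^{\pm1}]$. It is even and monic in $\zeta$, of degree $\Delta=2^{r+1}$.

Let $t_j=|\tau_j(\eta')|^{1/2}$. Since $t_{j+1}\ge3t_j$, every nonempty signed sum of distinct $t_j$ has absolute value at least $t_0\ge\sqrt2$.

If some $\tau_j(\eta')$ is negative, every root of $Q(\eta',\cdot)$ has imaginary part of size at least $t_0$. Hence $Q(\eta',\cdot)\ge2$ on $\mathbb R$.

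If all are positive, the roots are real and at least $2t_0$ apart. Then $Q(\eta',\zeta_-)\le-2$ at $\zeta_-=t_1+\dots+t_r$, and $Q(\eta',\zeta_+)\ge2$ at $\zeta_+=\zeta_-+2t_0$.

Since $Q$ is monic with moderate coefficients, there are scales $\iota\le1$ and $Z$ such that, when $\ell(\mathbf a)=0$ and $|\xi-\eta'|\le\iota$:

- (Q1) if $\ell\notin S_i$, then $Q(\xi,\zeta)\ge1$ for all real $\zeta$;
- (Q2) if $\ell\in S_i$, then $Q(\xi,\zeta_-)\le-1$, $Q(\xi,\zeta_+)\ge1$ and $|\zeta_\pm|\le Z$.

*Step 3: the polynomial.* Write $w=(w_1,\hat w)$, where $\hat w$ is absent if $m=2$. Put
$$\psi(w):=\tfrac13w_1^3+w_1|\hat w|^2-Bw_1,\qquad\text{so that}\qquad \nabla\psi=(|w|^2-B,\ 2w_1\hat w).$$
On the ball $|\xi|\le B/2$, with $\xi=(\xi_1,\hat\xi)$, the map $\nabla\psi$ has the continuous right inverse
$$w_1=\tfrac12\Big(\sqrt{\xi_1+B+|\hat\xi|}+\sqrt{\xi_1+B-|\hat\xi|}\Big),\qquad \hat w=\frac{\hat\xi}{2w_1}. \tag{6}$$
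Its values satisfy $|w|^2\le3B$.

From now on $Q$ stands for $Q(\nabla\psi(w),\zeta)$. Enlarge $Z$ so that $Q\ge1$ when $|w|^2\le3B$ and $|\zeta|\ge Z$. For scales $\lambda\ge1$ and $\epsilon$, and an integer $l$, define
$$G(w,\zeta):=\int_0^\zeta Q(\nabla\psi(w),t)\,dt,\qquad h_0:=\psi(w)+\epsilon\,G(w,z+\lambda w_1)+\epsilon\lambda\,w_1|w|^{2l}.$$
With $\zeta=z+\lambda w_1$ we have $\partial_zh_0=\epsilon Q$ and
$$\partial_{w_1}h_0\ge|w|^2-B+\epsilon\lambda\big(Q+\lambda^{-1}G_{w_1}+|w|^{2l}\big).$$
Both $Q-\zeta^\Delta$ and $G_{w_1}$ have degree less than $\Delta$ in $\zeta$, the latter because $Q$ is even and monic. By Young's inequality we can fix $l$ and a scale $\Lambda\ge1$, independent of $\lambda$ and $\epsilon$, such that:

1. $\partial_{w_1}h_0\ge|w|^2-B+\epsilon\lambda(\zeta^\Delta/2-\Lambda)$ everywhere;
2. $|Q|\le2\zeta^\Delta+\Lambda$ if $|w|^2\le3B$;
3. $|\nabla_wh_0-\nabla\psi|\le\epsilon\lambda\Lambda$ if $|w|^2\le3B$ and $|\zeta|\le Z$.

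Now choose, in this order,
$$\lambda\ge100B^2,\qquad \epsilon\le\frac{\iota}{4m\lambda\Lambda},\qquad\mu\le\frac\epsilon4.$$
Let $\mathcal K$ be the set where $|w|^2\le3B$ and either $|\zeta|\le Z$ or $\epsilon\lambda\zeta^\Delta\le6B$. It lies in a ball whose radius $R$ is a scale. Given $D$, take $\delta$ so small that $\delta|\nabla\Phi|\le\mu$ on $\mathcal K$.

*Step 4: proof of (a).* Suppose that $\nabla(h_0+\delta\Phi)$ is within $\mu$ of $(\eta',\eta'')$ at some point. By item 1 and $\partial_{w_1}\Phi\ge0$, we have $|w|^2+\epsilon\lambda\zeta^\Delta/2\le3B$. So the point lies in $\mathcal K$, and $|\epsilon Q-\eta''|\le2\mu$. By item 2,
$$|\eta''|\le12B/\lambda+\epsilon\Lambda+2\mu<1/B.$$
Hence $\ell(\mathbf a)=0$ and $\eta''=0$. It follows that $|Q|\le1/2$, and therefore $|\zeta|\le Z$. Item 3 gives $|\nabla\psi(w)-\eta'|\le\epsilon\lambda\Lambda+2\mu\le\iota$. Now (Q1) forces $\ell\in S_i$.

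*Step 5: proof of (b).* Let $\ell\in S_i$, so that $\eta''=0$. Consider the box
$$|\xi_j-\eta'_j|\le\iota/m,\qquad\zeta_-\le\zeta\le\zeta_+,$$
and map it into $\mathcal K$ by (6) and $z=\zeta-\lambda w_1$. The first $m-1$ components of $\nabla(h_0+\delta\Phi)+E-(\eta',0)$ differ from $\xi-\eta'$ by at most $\epsilon\lambda\Lambda+2\mu<\iota/m$. The last one differs from $\epsilon Q(\xi,\zeta)$ by at most $\epsilon/2$. By (Q2) and the Poincaré–Miranda theorem, this map has a zero. □

We now assemble the polynomial. Let $D_0$ bound the degrees of the $h_i$, and let their coefficients be $O(|q|^{-c})$. Fix $D$ with $2D>D_0+2\nu$, and then fix $\delta$ by Lemma 3.3. Enlarge $R$ so that $R\ge|q|^{-c-1}/\delta$.

Let $L_1,\dots,L_\nu$ be the Lagrange polynomials of the nodes $1,\dots,\nu$. For a small scale $\sigma$, write $\kappa:=\sigma^{2D}/\delta=q^e$ and $\omega:=v/\sigma$. Define
$$H:=\frac{q\kappa}{e+1}+\Phi(v)+\kappa\sigma\sum_iL_i(s)\,h_i(\omega),\qquad f:=H^2+q^{2N}, \tag{7}$$
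where $N$ satisfies $q^{2N-2}\le\kappa^2\sigma$.

When $\sigma$ is small enough, $H-\Phi(v)$ is a polynomial in $(v,s,q)$ divisible by $q$. Hence $f$ is a polynomial in $x$. It has no real zero, because $q=0$ implies $u\le-1$ and $H=\Phi(v)\ne0$.

**LEMMA 3.4.** *If $f\to0$ along a sequence in $W_\ell$, then $q\to0$, and eventually $q\neq0$ and $|\omega|\le R$.*

*Proof.* Clearly $q\to0$ and $H\to0$. Since $|s|=O(1+|v|)$, we have $H-\Phi(v)=O(|q|)(1+|v|)^{2D-1}$. Thus
$$|u|\,|v|^{2D}=o(1)(1+|v|)^{2D-1}.$$
Together with $|u|\le|v|$, this gives $u\to0$. Therefore $pq\to1$, $q\ne0$ and $\partial_pu\sim p$.

Suppose that $|\omega|>R$ along a subsequence. Regard $H$ as a polynomial in $(u,s,y,q)$. We have $\Phi_u\ge|v|^{2D}$. Also, since $(1+|s|)|\pi'(s)|=O(1+|v|)$ and $|u|\le\min(1,|v|)$,
$$(1+|s|)|\Phi_s|=O\big(|u|\,|v|^{2D-1}(1+|v|)\big)=O(|v|^{2D}).$$
The last term of $H$ in (7) contributes to $|H_u|+(1+|s|)|H_s|$ at most
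$$O\big(\kappa|q|^{-c}|\omega|^{D_0+2\nu}\big)=o\big(\kappa\delta|\omega|^{2D}\big)=o(|v|^{2D}),$$
by the choice of $D$ and $R$. Hence $H_u>0$ and $(1+|s|)H_s=O(H_u)$.

In particular $\partial_pH\neq0$, so $dH$ and $dq$ are independent and $df\ne0$. Thus $\ell$ is a linear combination of $dH$ and $dq$. Both forms vanish on
$$T=\partial_s-\frac{H_s}{H_u\,\partial_pu}\,\partial_p ,$$
so Lemma 2.3 gives $\ell_1=\ell_2=\ell_3=0$. Then $\ell(\partial_p)=0$, so $\ell$ is a multiple of $dq$. Consequently $\ell_j=\ell(\partial_{y_j})=0$ for $j\ge4$, which contradicts $\ell\neq0$. □

**LEMMA 3.5.** *Let the scale $\sigma$ be sufficiently small. For small $q\neq0$ and $|\omega|\le R$, there are exactly $\nu$ points with these values of $q$ and $\omega$, one with $s$ near each $i$. At the $i$-th point, $df$ is a nonzero multiple of*
$$\theta_i\big(\nabla\tilde h_i(\omega)+E_i(\omega,q)\big),$$
*where $E_i$ is continuous in $\omega$ and $|E_i|\le\mu$. The values of $f$ at these points tend to $0$ uniformly as $q\to0$.*

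*Proof.* Call a quantity *negligible* if it is $O(\sigma|q|^{-c'})$, with an exponent $c'$ independent of $\sigma$ and $N$. The vector $v=\sigma\omega$ is negligible.

The equation $\pi(s)=v_2$ has one root near each $i$, and $s-i$ is negligible. The equation $(1+p^2)(pq-1)=v_1$ forces $|pq-1|\le|v_1|$. On this range its left side is strictly monotone in $p$ and passes through $v_1$. So it has exactly one root, and $p-1/q$ is negligible. These roots depend continuously on $\omega$.

At the $i$-th point, $x-\Gamma_i(q)$ is therefore negligible. So are $L_j(s)-L_j(i)$ and the differences between the values of $dq,dv_j$ at $x$ and at $\Gamma_i(q)$. Since $\sum L_j=1$ and $\Phi(v)=\kappa\sigma\delta\Phi(\omega)$,
$$H=\frac{q\kappa}{e+1}+\kappa\sigma\sum_jL_j(s)\,\tilde h_j(v/\sigma).$$
In particular $H\sim q\kappa/(e+1)$, and $f\to0$.

The first term has differential $\kappa\,dq$. In the second term, differentiation through $v$ cancels the factor $\sigma$. Differentiation through $L_j(s)$, or through $q$ with $v$ fixed, keeps that factor. Therefore
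$$dH/\kappa=\theta_i(\nabla\tilde h_i(\omega))+\text{negligible}.$$
By the choice of $N$, the same formula holds for $df/(2H\kappa)$.

Expand the error in the basis $dv_j,dq$ at $\Gamma_i(q)$, whose matrix has a moderate inverse, and divide by the coefficient of $dq$. This gives the stated form with $E_i$ negligible. Hence $|E_i|\le\mu$ once $\sigma$ is small enough. □

**THEOREM 3.6.** *Let $n\ge3$, and let $S\subset\mathbb P^{n-1}$ be a semialgebraic set contained in a finite union of hyperplanes. There is a polynomial $f$ on $\mathbb R^n$, a sum of two squares with unattained infimum $0$, such that $S(f)=S$.*

*Proof.* If $S$ is empty, take $F$. Otherwise take $f$ from (7). It is positive, and $f^*=0$ by Lemma 3.5.

Let $\ell\in S_i$. By Lemma 3.3(b), for every small $q\neq 0$ there is $\omega$ with $|\omega|\le R$ and $\nabla\tilde h_i(\omega)+E_i=\eta_i$. By (5) and Lemma 3.5, the corresponding point lies in $W_\ell$, and $f\to0$ along these points. So $\ell$ is sound.

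Conversely, let $\ell$ be sound. By Lemma 3.4, there is a sequence in $W_\ell$ with $q\to0$ that consists of points described in Lemma 3.5, all with the same index $i$. Then $\ell\notin\mathbb Rx_1$ and $|\nabla\tilde h_i(\omega)-\eta_i|\le\mu$. Lemma 3.3(a) gives $\ell\in S_i$. □

### 3.3 The obstruction in three variables

We write $|X|$ for the Lebesgue measure of $X\subset\mathbb R$.

**LEMMA 3.7.** *Let $c$ be a smooth function on an open interval $I$, with $c''\ge c_0>0$. Let $\mathcal M$ be a one-dimensional manifold and $a:\mathcal M\to I$ a local diffeomorphism. Let $\varphi$ be a smooth function on $\mathcal M$ with $d^2\varphi/da^2\ge0$. If $\mathcal E=\{|\varphi+c(a)|\le\varepsilon\}$ has at most $N$ connected components, then $|a(\mathcal E)|\le4N\sqrt{\varepsilon/c_0}$.*

*Proof.* The map $a$ sends each component of $\mathcal E$ bijectively onto an interval. On a closed subinterval of length $L$, the second difference of $\varphi+c$ at the endpoints and the midpoint is at least $c_0L^2/4$ and at most $4\varepsilon$. □

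**THEOREM 3.8.** *Let $f$ be a polynomial on $\mathbb R^3$ that is bounded below, and let $S=S(f)$. Then $S\setminus\overline{\operatorname{int}S}$ is contained in a finite union of lines.*

*Proof.* By Lemma 2.1 we may assume that $f^*=0$ is not attained. For $0<r<r_0$, the level set $\Sigma_r=\{f=r\}$ is a smooth surface, closed in $\mathbb R^3$. Let $\mathcal G$ be the set of pairs $(\ell,r)$, with $0<r<r_0$, such that $W_\ell$ meets $\Sigma_r$. Then $\ell\in S$ if and only if $(\ell,r)\in\mathcal G$ for arbitrarily small $r$.

*Step 1: isolating a curved arc.* Put $S_0=\{\ell\mid(\ell,0)\in\overline{\mathcal G}\}\supset S$. The semialgebraic function $\ell\mapsto\min(r_0,\inf_{W_\ell}f)$ is positive outside $S$. It is continuous on a dense open set, and a point of continuity outside $S$ is not in $S_0$. Hence $S_0\setminus S$ has empty interior.

Suppose that the theorem fails. Then $S\setminus\overline{\operatorname{int}S}$ contains a smooth semialgebraic arc of nonzero curvature. Near a general point of this arc, $S_0$ coincides with the arc.

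Choose linear coordinates $(x,y,z)$, and identify the direction $ax+by+z$ with $(a,b)$. We may assume that, on a compact rectangle $\overline I\times J$, both $S$ and $S_0$ equal the graph of a function $c:\overline I\to\operatorname{int}J$ with $c''\ge c_0>0$. Here $I$ is an open interval. By compactness there is $\beta(r)>0$, tending to $0$ with $r$, such that
$$|b-c(a)|\le\beta(r)\qquad\text{whenever }(a,b)\in\overline I\times J\text{ and }((a,b),r)\in\mathcal G. \tag{8}$$

From now on $a=f_x/f_z$ and $b=f_y/f_z$ are functions on $\{f_z\neq0\}$. Consider the map $(a,f)$ on the open set
$$\mathcal U=\{f_z\ne0,\ a\in I,\ b\in\operatorname{int}J,\ 0<f<r_0\}.$$
By (8), its fibres are closed in $\mathbb R^3$ if $r_0$ is small.

A semialgebraic subset of $I\times(0,r_0)$ of dimension at most one accumulates at only finitely many points of $I\times\{0\}$. So, by the theorems of Sard and Hardt, we can shrink $I$ and $r_0$ until $(a,f):\mathcal U\to I\times(0,r_0)$ is a trivial fibration and a submersion. The fibres are nonempty, since the graph of $c$ lies in $S$.

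Replace $\mathcal U$ by one of its connected components. The fibres $\gamma_{t,r}=\{a=t,\ f=r\}\cap\mathcal U$ are then either all circles or all properly embedded copies of $\mathbb R$.

*Step 2: a convexity property.* On $\Sigma_r\cap\mathcal U$, the functions $x,y$ are local coordinates and $dz=-a\,dx-b\,dy$. Let $a_x,a_y$ be the partial derivatives of $a$ in these coordinates. Orient $\gamma_{t,r}$ by the vector $(-a_y,a_x)$, so that $y$ increases where $a_x>0$.

The function $K:=ax+z$ satisfies
$$dK=x\,da-b\,dy. \tag{9}$$
Hence $dK=-b\,dy$ along $\gamma_{t,r}$. On a curve $y=\text{const}$ in $\Sigma_r$, at points where $a_x\neq0$, we get
$$\frac{dK}{da}=x,\qquad\frac{d^2K}{da^2}=\frac1{a_x}. \tag{10}$$
All sets used below belong to finitely many semialgebraic families. Let $N$ be a common bound for their numbers of connected components.

*Step 3: the fibres are not copies of $\mathbb R$.* Suppose that they are, and fix $r$. On the positive end of $\gamma_{t,r}$, the function $y$ is eventually monotone.

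First suppose that $|y|\to\infty$ on this end. Then eventually $y\,a_x>0$, and $|K/y+c(t)|\le2\beta(r)$ by (8) and (9). For an integer $j\geq1$, apply Lemma 3.7 to
$$\mathcal M_j=\Sigma_r\cap\mathcal U\cap\{|y|=j,\ y\,a_x>0\},\qquad\varphi=K/y,\qquad\varepsilon=2\beta(r).$$
The convexity hypothesis holds by (10). Our value $t$ lies in the resulting set $a(\mathcal E_j)$ for all large $j$. By Fatou's lemma, such values of $t$ are contained in a set of measure at most $4N\sqrt{2\beta(r)/c_0}$.

Now suppose that $y$ stays bounded on the end. Then $K$ is bounded by (9). Since the end goes to infinity and $z=K-tx$, we have $|x|\to\infty$. So there is an integer $C$ such that, for all large $j$, the value $t$ lies in the image under $a$ of
$$\Sigma_r\cap\mathcal U\cap\{|x|=j,\ |y|\le C,\ |K|\le C\}.$$
Each component of this set is a point or an arc parametrized by $y$. By (9), any two values of $a$ on it differ by at most $2C(1+\max_J|b|)/j$. Fatou's lemma, applied for each $C$, shows that these values of $t$ form a null set.

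Thus $|I|\le4N\sqrt{2\beta(r)/c_0}$, which is false for small $r$.

*Step 4: the fibres are not circles.* Suppose that they are, and let $Y(t,r)$ be the compact interval $y(\gamma_{t,r})$. It has positive length, because a circle cannot be immersed in a line.

For fixed $r$, any two of these intervals meet. Otherwise some height $y_0$ separates $Y(t,r)$ from $Y(t',r)$. The compact annulus $\bigcup_{t''\in[t,t']}\gamma_{t'',r}$ then meets $\{y=y_0\}$ in a nonempty compact set of interior points of the annulus. The function $x$ attains a maximum on this set. That is impossible, since $x,y$ are local coordinates.

For $\alpha\in\mathbb Q$ and an integer $C\geq1$, consider the set of $t$ such that
$$r^\alpha/C\le|Y(t,r)|\le Cr^\alpha\qquad\text{for all }0<r<\min(r_0,1/C).$$
These countably many semialgebraic sets cover $I$, so one of them contains an interval. Shrink $I$ to that interval and fix a small $r$.

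All the $Y(t,r)$ now lie in one interval of length $3Cr^\alpha$. Divide it into $9C^2$ equal cells. Each $Y(t,r)$ contains a cell in its interior. Hence one cell $[y_2,y_1]$ is interior to $Y(t,r)$ for a set of $t$ of measure at least $|I|/(9C^2)$.

By Sard's theorem, for all but finitely many of these $t$ the circle $\gamma_{t,r}$ is transverse to both planes $y=y_1$ and $y=y_2$. It crosses each of them in both directions. So it contains points $P_1,P_2$ with
$$y(P_1)=y_1,\quad a_x(P_1)>0,\qquad y(P_2)=y_2,\quad a_x(P_2)<0. \tag{11}$$

Let $\mathcal M$ be the set of all pairs $(P_1,P_2)$ in $\Sigma_r\cap\mathcal U$ that satisfy (11) and $a(P_1)=a(P_2)$. It is a one-dimensional manifold with local coordinate $a$. By (10), the function
$$\varphi=\frac{K(P_1)-K(P_2)}{y_1-y_2}$$
is convex in $a$.

Almost every plane $y=\text{const}$ meets $\gamma_{t,r}$ in at most $N$ points. So the total variation of $y$ on $\gamma_{t,r}$ is at most $NCr^\alpha=3NC^2(y_1-y_2)$. Integrating $dK=-b\,dy$ from $P_2$ to $P_1$ and using (8), we get
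$$|\varphi+c(a)|\le3NC^2\beta(r).$$
Lemma 3.7 now yields
$$\frac{|I|}{9C^2}\le4N\sqrt{3NC^2\beta(r)/c_0}.$$
This is false for small $r$, and the proof is complete. □

**COROLLARY 3.9.** *A semialgebraic set $S\subset\mathbb P^2$ with empty interior is the set of sound directions of a polynomial on $\mathbb R^3$ that is bounded below if and only if $S$ lies in a finite union of lines.*

*Proof.* Combine Theorems 3.6 and 3.8. □

## 4. EXAMPLES

In this section $g$ is the polynomial (1). By Lemma 2.1, every direction is sound for $g$.

**EXAMPLE 4.1.** *Let $f=g(x_1,x_2)$ on $\mathbb R^3$.*

This is the real analogue of the example in [8]. Here $S(f)$ is the line $\ell_3=0$. For any other direction, the derivatives along $\ker\ell$ generate the ideal $\langle g_p,g_q\rangle$. The identities
$$qg_q-pg_p=2q^2,\qquad g_p=2pq^2-2q$$
show that this ideal contains $q$, and therefore $g-1$. So for generic $\mathbf A$, the identity (2) holds with $a=1$ and $s_0=s_1=0$, although $f^*=0$.

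**EXAMPLE 4.2.** *Let $f=g(x_1+x_3^3,\,x_2)$.*

From $df=g_p\,(dx_1+3x_3^2\,dx_3)+g_q\,dx_2$ we obtain
$$S(f)=\{\ell_1\ne0,\ \ell_1\ell_3\ge0\}\cup\{x_2\}.$$
This is a region between two lines, and a linear change of coordinates gives it any angle in $(0,\pi)$. Together with Lemma 2.1 and Theorem 3.2, this shows that the probability that a uniformly random direction is sound can be any number in $[0,1]$.

**EXAMPLE 4.3.** *Finite sets and conics.*

By Theorem 3.6, every finite subset of $\mathbb P^2$ occurs as $S(f)$. Taking one irrational point gives a real polynomial for which some real matrix $\mathbf A$ preserves the infimum but no rational matrix does. By Corollary 3.9, no nonempty smooth conic in $\mathbb P^2$ occurs. The same conic, placed in a plane of $\mathbb P^3$, does occur.

**EXAMPLE 4.4.** *Let $f=g(x_5,\ x_1+x_4x_2+x_4^2x_3)$ on $\mathbb R^5$.*

The second argument of $g$ defines a non-cylindrical developable hypersurface, of the kind that goes back to Sacksteder [13]. We have
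$$df=g_p\,dx_5+g_q\big(dx_1+x_4\,dx_2+x_4^2\,dx_3+(x_2+2x_4x_3)\,dx_4\big).$$
Hence $S(f)$ lies in the quadric $\ell_1\ell_3=\ell_2^2$ and contains all its points with $\ell_1\neq0$. It has empty interior and is not covered by finitely many hyperplanes. So the analogue of Corollary 3.9 fails for $n=5$.

## 5. CONCLUSIONS

For $n\geq3$, no rule for choosing linear coordinates makes the relaxations (2) correct for all polynomials that are bounded below. The set of sound directions can be any semialgebraic subset of finitely many hyperplanes. In three variables these are the only possibilities with empty interior. The results concern a single real polar set, and do not affect the methods of [4, 6, 15].

We have not classified the sets $S(f)$ with nonempty interior, nor those with empty interior for $n\ge4$. The degrees in Theorem 3.6 are large, and we do not know the least degree of a polynomial with no sound direction.
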